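# Which Time Series Normalizations Are Safe? A Complete Classification of Their Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing an input window makes a time series model insensitive to a group of transformations, and in doing so it discards information. We determine exactly which groups can be removed without loss. The price of a group is the worst-case excess risk, over all bounded stationary series, of the best invariant model with context length $n$ relative to a Lipschitz model that reads the raw values. For every group of homeomorphisms of $\mathbb R^d$ containing the shifts and the overall rescalings, we prove a zero–one law. If the group acts by similarities on finitely many blocks of channels, its price is $\Theta(\log n/n)$. Every other group has the largest possible price at every context length: on some series a single raw observation determines the target, yet no invariant model does appreciably better than a constant. No linearity or smoothness is assumed. Consequently, Standard and Min-Max scaling, whether per channel or pooled, match any fixed Lipschitz pipeline once the context is long enough. Rank normalization and Cholesky whitening admit no such guarantee.

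## 1 Introduction

Most Transformer-based time series models never see their raw input. Each window is first centered and rescaled, and the operation is often undone on the forecast (Kim et al., 2022). This allows one model to serve series recorded at different levels and in different units. Stronger normalizations remove more. Ranks remove every monotone distortion of a sensor, and whitening removes linear cross-talk between channels.

What is removed may be needed for the task. Ennadir et al. (2026) bound the sensitivity of a Transformer layer under Standard and Min-Max scaling. In their experiments no normalization is best everywhere, and omitting it sometimes wins. They leave open the design of a normalization that works uniformly well. Their bounds do not settle this question, because an upper bound on sensitivity says nothing about which predictions remain possible.

We study the question directly. Normalization can clearly hurt when the context is short. With a longer context, however, a model might infer what was removed from the way the series has behaved. We ask for which normalizations this recovery is always possible. Our contributions are the following:

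- We classify all groups of homeomorphisms, containing the shifts and overall rescalings, by the price of being invariant to them. The price is either $\Theta(\log n/n)$ or maximal, and the first case consists exactly of the block-wise similarity groups.
- We show that Standard and Min-Max scaling have excess risk at most $50\,d\log(4\Lambda n)/(n-L+1)$ against any $\Lambda$-Lipschitz raw model with look-back $L$. The bound covers reversible forecasting and needs no mixing assumption.

## 2 Related Work

Reversible instance normalization is due to Kim et al. (2022). Liu et al. (2022) and Berthelier et al. (2026) observe that it can discard predictive information, and Toner and Darlow (2024) identify the constraint it places on linear forecasters. Nonlinear reversible normalizations have also been proposed (Zhang and Xiao, 2026). Outside time series, the benefit of a correct symmetry and the error caused by an incorrect one have been computed for a fixed group and distribution (Elesedy and Zaidi, 2021; Wang et al., 2023).

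The closest results come from scale-invariant online learning (Ross et al., 2013). Answering a question of Gaillard et al. (2019), Chen et al. (2026) show that linear regression has logarithmic regret, uniformly over feature scales and comparators, in dimension one but not in higher dimensions. That separation anticipates the contrast between scaling and whitening below. It concerns linear comparators and the full linear group, whereas we allow arbitrary Lipschitz comparators and classify all groups, including nonlinear ones. On the line, measurement theory also singles out the affine group, from a finite uniqueness axiom rather than from prediction (Alper, 1987).

Our lower bounds use trees in the sense of Littlestone (1988) and Rakhlin et al. (2015). Dawid and Tewari (2020) relate such trees to learning from stochastic processes, and Li (2026) studies them for the problem of learning a group element from its action. The link between threshold patterns and Grothendieck's compactness criterion is known in model theory (Ben Yaacov, 2014). Our upper bound combines exponential weights (Cesa-Bianchi and Lugosi, 2006), clipping in the style of Cutkosky (2019), and averaging over suffixes as in Han et al. (2021).

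## 3 Preliminaries

We write $\|\cdot\|$ for the maximum norm, on vectors and on windows, and $|\cdot|$ for the Euclidean norm. The open and closed Euclidean balls of radius $r$ about the origin are $B(r)$ and $\bar B(r)$.

**Time Series Modeling.** A *series* is a stationary process $(X_t,Y_t)_{t\in\mathbb Z}$ with $X_t\in\mathcal X=[-1,1]^d$ and $Y_t\in[0,1]$. The target $Y_t$ may be a class label, an anomaly flag, or the next value of a further channel. A model $\Phi$ with context length $n$ predicts $Y_t$ from $X_{t-n+1},\dots,X_t$ and $Y_{t-n+1},\dots,Y_{t-1}$. Its risk under the law $\mathbb P$ of the series is $R_{\mathbb P}(\Phi)=\mathbb E(\Phi-Y_t)^2$. All models are Borel functions.

**Raw Models.** Let $\mathcal F(L,\Lambda)$ be the set of $[0,1]$-valued models with context length $L$ that are $\Lambda$-Lipschitz in their input from $\mathcal X^L$. A Transformer with Lipschitz activations, regularized layer normalization and clipped output belongs to this class for some $\Lambda$. Such a constant is what the expressivity bounds of Ennadir et al. (2026) estimate. Any Lipschitz preprocessing that is fitted once and then frozen counts as part of the raw model.

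**Time Series Preprocessing.** A homeomorphism $g$ of $\mathbb R^d$ acts on a window by acting on each time step. It is a *symmetry* of a normalization if every window $x$ has the same normalized version as $g(x)$. The symmetries form a group $G$, and every model applied after the normalization is *$G$-invariant*:
$$\Phi\big(g(x_1),\dots,g(x_n);y\big)=\Phi(x_1,\dots,x_n;y)\qquad(g\in G,\ x_t\in\mathbb R^d).$$
We assume only that $G$ contains the changes of origin and unit,
$$\mathcal S=\{x\mapsto ax+b:\ a>0,\ b\in\mathbb R^d\}.$$

## 4 The Price of a Normalization

We first define the price, and then determine it for every group.

### 4.1 Price of an Invariance

**Definition 1.** The *price* of $G$ is
$$\Pi_G(n;L,\Lambda)=\sup_{f\in\mathcal F(L,\Lambda)}\ \inf_{\Phi}\ \sup_{\mathbb P}\ \big[R_{\mathbb P}(\Phi)-R_{\mathbb P}(f)\big],$$
where $\Phi$ ranges over $G$-invariant models with context length $n$, and $\mathbb P$ over all series.

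The constant prediction $1/2$ shows that the price is at most $1/4$. Since the architecture of $\Phi$ is unrestricted, a lower bound on the price applies to Transformers of every size.

**Definition 2.** A group $G$ is *block-wise* if there are a decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_k$ and an inner product on each $V_i$ with the following property. Every $g\in G$ is affine, and its linear part maps each $V_i$ onto some $V_j$ by a similarity, that is, a positive multiple of an isometry.

Taking one block corresponds to a scale shared by all channels. Taking $d$ blocks corresponds to a separate scale for each channel. These are the global and instance-based choices compared by Ennadir et al. (2026).

**Problem Setup.** Throughout, $\Lambda\ge1$, $L\ge1$ and $n\ge\max(L,4)$.

### 4.2 On the Effect of the Symmetry Group

**Theorem 1.** *Let $G\supseteq\mathcal S$ be any group of homeomorphisms of $\mathbb R^d$.*

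- *(i) If $G$ is **block-wise**, then, for a constant $C_G$ depending only on $G$,*
$$\frac{\lfloor\log_4n\rfloor}{16\,n}\ \le\ \Pi_G(n;L,\Lambda)\ \le\ C_G\,\frac{\log(\Lambda n)}{n-L+1}.$$
- *(ii) If $G$ is **not block-wise**, then $\Pi_G(n;L,\Lambda)=1/4$. More precisely, for every $n$ and $\delta>0$ there is a series on which the raw model $f=\|X_t\|$ has risk below $\delta$, while every $G$-invariant model with context length $n$ has risk above $1/4-\delta$.*

The main work lies in (ii). We suppose that $G$ cannot hide the size of the newest observation at every step, and derive its structure from that assumption alone. First, the linear maps in $G$ must be block-wise. Next, elements of $G$ that approach the identity on one ball must approach it everywhere. This makes the closure of $G$ locally compact, and hence a Lie group by the solution of Hilbert's fifth problem. Its Lie algebra then turns out to consist of affine vector fields.

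For the scalings used in practice, the upper bound is explicit and survives de-normalization. Partition the channels into groups. A *group scaling* $\mathcal N$ replaces channel $j$ of a window by $(x_{t,j}-\mu_j)/\sigma_j$. Here $\mu_j$ and $\sigma_j>0$ are arbitrary functions of the window, and $\sigma_j$ is the same for channels in the same group.

**Theorem 2.** *Fix a partition of the channels and put $\Delta=50\,d\log(4\Lambda n)/(n-L+1)$.*

- *(a) **Prediction of a target.** For each $f\in\mathcal F(L,\Lambda)$ there is a model $\Phi$ such that $R_{\mathbb P}(\Phi\circ\mathcal N)\le R_{\mathbb P}(f)+\Delta$ for every series and every group scaling $\mathcal N$.*
- *(b) **Reversible forecasting.** For each $\Lambda$-Lipschitz $f:\mathcal X^L\to\mathcal X$ there is $\Phi:(\mathbb R^d)^n\to\mathbb R^d$ with the following property. For every stationary process in $\mathcal X$, every group scaling $\mathcal N$ and every channel $j$, the forecast $\hat X_j=\mu_j+\sigma_j\Phi_j(\mathcal N(X_{t-n+1},\dots,X_t))$ satisfies*
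$$\mathbb E(\hat X_j-X_{t+1,j})^2\le\mathbb E\big(f_j(X_{t-L+1},\dots,X_t)-X_{t+1,j}\big)^2+\Delta .$$

The model $\Phi$ is a softmax-weighted mixture of copies of $f$, each run under a different guess of the removed statistics. It is invariant in (a) and equivariant in (b). It therefore keeps its guarantee when the data arrive in unknown units, even though $f$ is given the correct ones.

**Main Takeaways.** The information lost by Standard and Min-Max scaling can always be recovered from a longer context. The Lipschitz constant of the competitor enters only through its logarithm, so the guarantee remains useful for deep models. This property does not extend to any invariance beyond the block-wise ones. One additional nonlinear symmetry, or one shear between channels, raises the price to its maximum.

The proofs are given in Appendices A and B.

## 5 Consequences for Common Normalizations

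The table applies the theorems to normalizations computed from the context window, for $n\ge2L$.

| Normalization | What is removed | Price |
|---|---|---|
| Standard, Min-Max or robust, per channel | shifts, one scale per channel | $O(d\log(\Lambda n)/n)$ |
| The same, with a pooled scale | shifts, one scale | $O(d\log(\Lambda n)/n)$ |
| Ranks (quantile normalization) | all increasing maps of each channel | $1/4$ |
| Gram–Schmidt (Cholesky) whitening, $d\ge2$ | triangular affine maps with positive diagonal | $1/4$ |

For ranks the obstruction is easy to see. Let $s_1,\dots,s_N$ be fair bits and let $\eta<1/(2N)$. Put $X_t=t\eta$ if $s_t=0$, and $X_t=1-t\eta$ if $s_t=1$. Whatever $s_t$ is, $X_t$ lies above all earlier low values and below all earlier high values. The ranks therefore never reveal whether the newest value is high or low. Theorem 1 says that every group that is not block-wise can hide the newest value in this way.

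Safe invariances also cannot be combined freely. For $d\ge2$, per-channel scalings are block-wise, and so are rotations of the channels. Together they generate all linear maps of positive determinant, and the price becomes $1/4$.

## 6 Conclusion

We classified the symmetries that a time series normalization can remove at vanishing cost. They are the block-wise similarities, for which the cost is of order $\log n/n$. For every other group containing the changes of origin and unit, no context length gives a nontrivial worst-case guarantee.

**Limitations and Future Work.** Our results concern what can be represented, not what training finds or how efficiently it can be computed. The series in Theorem 1(ii) depends on $n$ and, for some groups, requires high numerical precision. Its target is not transformed along with the inputs, so we do not prove the negative statement for forecasts passed through a joint inverse normalization. Finally, we classify symmetries rather than algorithms. A normalization with few symmetries, such as symmetric (ZCA) whitening, can discard information for other reasons and needs a separate analysis.

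# Appendix

## A Proof of Theorem 1

Sections A.1–A.3 prove (ii), and Sections A.4–A.5 prove (i). Besides textbook facts, we use three published results.

- **Grothendieck (1952).** Let $C$ be a compact space. A bounded set of continuous real functions on $C$ is relatively weakly compact if $\lim_i\lim_jf_j(x_i)=\lim_j\lim_if_j(x_i)$ for all sequences $f_j$ in the set and $x_i\in C$ for which both sides exist.
- **Namioka (1974).** A separately continuous real function on a product $C\times C'$ of compact Hausdorff spaces is jointly continuous at every point of $A\times C'$, for some dense $A\subseteq C$.
- **Hofmann and Kramer (2015, Theorem B)**, extending Montgomery and Zippin (1955). If a locally compact group $G$ acts faithfully on a connected, locally contractible coset space $G/G_0$, with $G_0$ closed, then $G$ is a Lie group.

### A.1 Trees that hide the newest observation

For $s\in\{0,1\}^N$, write $s_{<t}=s_1\cdots s_{t-1}$. An *$(N,\varepsilon)$-tree* consists of points $z_w\in\mathbb R^d$, indexed by the binary words of length less than $N$, and maps $g_s\in G$, such that
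$$\big|\,\|g_s(z_{s_{<t}})\|-s_t\,\big|<\varepsilon\qquad\text{for all }s\in\{0,1\}^N,\ 1\le t\le N.\tag{1}$$
Call $G$ *blinding* if it has such a tree for every $N$ and every $\varepsilon\in(0,1)$.

Condition (1) consists of finitely many strict inequalities. It therefore suffices that each $g_s$ be a limit, on the points $z_w$, of elements of $G$.

It also suffices to find $h_1,\dots,h_N\in G$ and points $y_1,\dots,y_N$ with
$$\big|\,\|h_N^{s_N}\cdots h_t^{s_t}(y_t)\|-s_t\,\big|<\varepsilon\qquad\text{for all }s,t.\tag{2}$$
Indeed, we can then take $g_s=h_N^{s_N}\cdots h_1^{s_1}$ and $z_{s_{<t}}=(h_{t-1}^{s_{t-1}}\cdots h_1^{s_1})^{-1}(y_t)$.

**Lemma 1.** *If $G$ is blinding, the conclusion of Theorem 1(ii) holds.*

*Proof.* Take an $(N,\varepsilon)$-tree with $N>n$. Draw $s$ uniformly and form the block
$$X_t=(1+\varepsilon)^{-1}g_s(z_{s_{<t}})\in\mathcal X,\qquad Y_t=s_t\qquad(1\le t\le N).$$
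Concatenate independent blocks and shift time by a uniform element of $\{1,\dots,N\}$. The result is a stationary series on which $f=\|X_t\|$ has risk at most $4\varepsilon^2$.

At a position $t\ge n$ of a block, the context lies inside the block. Since $(1+\varepsilon)^{-1}g_s\in G$, an invariant model gives the same output as on the inputs $z_{s_{<t-n+1}},\dots,z_{s_{<t}}$. This output is a function of $s_{<t}$, so it is independent of the fair bit $Y_t$. The risk is therefore at least $(1-n/N)/4$. Take $N$ large and $\varepsilon$ small. ∎

It remains to show that a group that is not blinding is block-wise. The homeomorphisms of $\mathbb R^d$ form a second countable, metrizable topological group under locally uniform convergence. If $G$ is not blinding, neither is its closure. **In Sections A.2 and A.3 we therefore assume that $G\supseteq\mathcal S$ is closed and not blinding.**

### A.2 The linear maps in $G$

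Let $H$ be the group of linear maps in $G$. It contains the positive scalars.

**Lemma 2.** *Let a subgroup $\Gamma\le H$ preserve a subspace $V$, and suppose that all eigenvalues of its elements on $V$ have modulus one. Then $\Gamma$ is bounded on $V$.*

*Proof.* We use induction on $\dim V$, the case $V=0$ being trivial. Operator norms are taken on $V$. Let $U$ be a maximal proper invariant subspace. By induction, $\Gamma$ is bounded on $U$.

On the irreducible quotient $V/U$ we use Burnside's trace argument. Let $\mathcal A$ be the algebra spanned by the image of $\Gamma$. The kernel of the form $\operatorname{tr}(ab)$ on $\mathcal A$ is an ideal. Its elements have all powers of trace zero, so they are nilpotent. Such an ideal annihilates an irreducible module, and hence it is zero. If $\gamma_1,\dots,\gamma_q\in\Gamma$ give a basis of $\mathcal A$, the functionals $a\mapsto\operatorname{tr}(a\gamma_i)$ are thus coordinates on $\mathcal A$. They are bounded by $d$ on $\Gamma$. So $\Gamma$ is bounded on $V/U$, and for some $M$,
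$$\operatorname{dist}(\gamma y,U)\le M\|y\|\qquad(\gamma\in\Gamma,\ y\in V).$$

Suppose that $\Gamma$ is unbounded. Choose a sequence $\gamma_i\in\Gamma$ with $\|\gamma_i\|\to\infty$ whose restrictions to $U$ converge. The elements $\gamma_j\gamma_i^{-1}$, with $i$ large and $j$ much larger, have arbitrarily large norm and are arbitrarily close to the identity on $U$.

Fix $\delta>0$ with $(1+\delta)^N-1\le\varepsilon/8$. Choose $h_N,h_{N-1},\dots,h_1\in\Gamma$ in this order, each within $\delta$ of the identity on $U$. Choose $y_t\in V$ with $\|h_ty_t\|=1$ and $\|y_t\|=1/\|h_t\|$. The point $x=h_t^{s_t}y_t$ has norm within $1/\|h_t\|$ of $s_t$. It can be written as $x=u+e$ with $u\in U$ and $\|e\|\le M/\|h_t\|$. Each product $T=h_N^{s_N}\cdots h_{t+1}^{s_{t+1}}$ satisfies
$$\|Tx-x\|\le\tfrac{\varepsilon}{8}\|u\|+(\|T\|+1)\,M/\|h_t\|.$$
These finitely many products are fixed before $h_t$ is chosen. Taking $\|h_t\|$ large gives (2), a contradiction. ∎

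**Lemma 3.** *The group $H$ is block-wise.*

*Proof.* Let $H_0$ be the identity component of $H$ in the Zariski topology. It is a normal subgroup of finite index, and any two of its nonempty Zariski-open subsets meet. It contains the positive scalars, since these form a divisible group. For a linear map $h$, let $E_\lambda(h)$ be the real generalized eigenspace belonging to the eigenvalues of modulus $\lambda$.

*Step 1.* Let $V\neq0$ be an $H_0$-invariant subspace and let $h\in H_0$. Write $V=E\oplus W$, where $E$ belongs to the largest eigenvalue modulus of $h|_V$ and $W$ to all the others. We claim that $H_0$ preserves $W$.

Restrict all maps to $V$, and rescale $h$ so that its largest modulus is one. By Lemma 2, $h$ generates a bounded group on $E$. Hence $h^{n_i}\to I$ on $E$ along some sequence $n_i\to\infty$. It follows that $h^{n_i}\to\pi$, the projection onto $E$ along $W$.

Suppose the claim fails. The conditions "$\pi g|_W\ne0$" and "$\pi g|_E$ is invertible" then define nonempty Zariski-open subsets of $H_0$. Fix $g$ satisfying both, and $v\in W$ with $\pi gv\ne0$. Put $T=\pi g\pi$ and
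$$\mathcal A_q=\{T^j\pi\gamma:\ j\ge q,\ \gamma\in H_0\}.$$
These sets decrease with $q$ and consist of limits of elements of $H_0$.

Given $A=T^j\pi\gamma\in\mathcal A_{q+1}$, define
$$A^{(i)}=T^{j-1}\pi\,gh^{n_i}\gamma\in\mathcal A_q,\qquad z^{(i)}=\gamma^{-1}h^{-n_i}v .$$
Then $A^{(i)}\to A$ and $Az^{(i)}=0$. On the other hand, $A^{(i)}z^{(i)}=T^{j-1}\pi gv\ne0$, because $T$ is injective on $E$.

We build a tree from the root, starting with any $A_\emptyset\in\mathcal A_N$. Suppose $A_w\in\mathcal A_{N-t+1}$ has been chosen for a word $w$ of length $t-1$. Set $A_{w0}=A_w$. By the previous paragraph, we can choose $A_{w1}\in\mathcal A_{N-t}$ and $z_w$ with $A_wz_w=0$ and $\|A_{w1}z_w\|=1$. We can also make $A_{w1}$ differ from $A_w$ by less than $\varepsilon/N$ at each point $z_{w'}$ with $w'$ a proper prefix of $w$.

For every $s$, the vector $A_{s_1\cdots s_t}z_{s_{<t}}$ has norm exactly $s_t$, and each later step changes it by less than $\varepsilon/N$. The leaves $A_s$ therefore satisfy (1). This contradiction proves the claim.

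*Step 2.* Apply the claim to $\mathbb R^d$, then to the resulting $W$, and so on. This shows that $H_0$ preserves each sum $\bigoplus_{\lambda'\le\lambda}E_{\lambda'}(h)$. The same argument for $h^{-1}$ treats the sums over $\lambda'\ge\lambda$. Intersecting, we find that $H_0$ preserves every $E_\lambda(h)$ with $h\in H_0$.

The associated projections thus commute with $H_0$. Each is a polynomial in an element of $H_0$, so they also commute with each other. Let $V_1,\dots,V_k$ be their joint eigenspaces. Each $V_i$ is $H_0$-invariant, and each $h\in H_0$ has a single eigenvalue modulus on it. Since $H_0$ is normal, $H$ permutes the $V_i$.

Every element of the stabilizer of $V_i$ in $H$ has a power in $H_0$, so it too has a single modulus on $V_i$. By Lemma 2, the elements of this stabilizer with determinant $\pm1$ on $V_i$ form a bounded group there. They therefore preserve an inner product, for which the whole stabilizer acts by similarities. Choose such an inner product on one block in each $H$-orbit, and transport it to the other blocks of the orbit by fixed elements of $H$. Definition 2 then holds. ∎

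### A.3 Excluding nonlinear maps

**Lemma 4.** *If a sequence in $G$ converges to the identity uniformly on some ball, then it does so locally uniformly on $\mathbb R^d$.*

*Proof.* For an open set $\Omega$, write $y\sim_\Omega y'$ if there are $h_i\in G$ with $h_i(y)=y'$ and $h_i\to\mathrm{id}$ locally uniformly on $\Omega$. The relation persists when $\Omega$ is shrunk. It has four further properties.

(a) It suffices to have points $y_i\to y$ with $h_i(y_i)\to y'$. To see this, compose $h_i$ on both sides with translations tending to zero.

(b) It is an equivalence relation. Transitivity follows by composition. For symmetry, suppose $|h_i(z)-z|\le\rho$ on a closed ball of radius $\rho$ about $w$. The map $z\mapsto w+z-h_i(z)$ sends this ball into itself, so Brouwer's theorem gives $|h_i^{-1}(w)-w|\le\rho$. Hence $h_i^{-1}\to\mathrm{id}$ locally uniformly on $\Omega$.

(c) If $y\sim_\Omega y'$ and $\sigma\in\mathcal S$, then $\sigma y\sim_{\sigma\Omega}\sigma y'$. This follows by conjugation.

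(d) Suppose that $y_i\sim_{\Omega_i}y_i'$, that $y_i\to y$ and $y_i'\to y'$, and that each compact subset of $\Omega$ lies in $\Omega_i$ for large $i$. Then $y\sim_\Omega y'$, by a diagonal argument and (a).

Assume that the lemma fails for a sequence $h_i$.

*Step 1: passing to a half-space.* Among the open balls concentric with the given one, there is a largest on which $h_i\to\mathrm{id}$ locally uniformly. After conjugating by $\mathcal S$, it is $B(1)$.

Fix $\eta\in(0,1/2)$. The convergence is not uniform on $\bar B(1+\eta)$, while $h_i(0)\to0$. By the intermediate value theorem there are an integer $q\geq 1$ and, along a subsequence, points $y_i\in\bar B(1+\eta)$ with $|h_i(y_i)-y_i|=\eta/q$. Passing to a limit gives
$$y\sim_{B(1)}y+e,\qquad|e|=\eta/q,\qquad1\le|y|\le1+\eta .$$
Translate this relation by $je$ for $0\le j<q$. Each translated ball contains $B(1-\eta)$, so transitivity gives $y\sim_{B(1-\eta)}y+qe$.

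Now apply $x\mapsto(x-y)/\eta$. The origin becomes equivalent to a unit vector, relative to a ball of radius $(1-\eta)/\eta$ whose distance from the origin lies in $[1,2]$. Let $\eta\to0$ along a suitable sequence and use (d). We obtain two distinct points that are equivalent relative to an open half-space.

*Step 2: moves that start on the boundary.* After a translation, the half-space is $\Omega=\{\varphi<0\}$ for a nonzero linear functional $\varphi$. Call the two points $y$ and $y'$. A point of $\Omega$ is equivalent only to itself, so we may assume $0\le\varphi(y)\le\varphi(y')$. Put $v=(y'-y)/\|y'-y\|$.

Suppose that $\varphi(p)>0$, $a>0$ and $a\varphi(y)\le\varphi(p)$. The image of $\Omega$ under $x\mapsto p+a(x-y)$ contains $\Omega$, so $p\sim_\Omega p+a(y'-y)$. Since $\varphi(v)\ge0$, this step can be repeated. Hence $p\sim_\Omega p+cv$ for all $c\ge0$. By (d), the same holds when $\varphi(p)=0$. Translating, we get
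$$p\sim_{\Omega_p}p+cv\quad\text{for all }p\in\mathbb R^d,\ c\ge0,\qquad\text{where }\Omega_p=\{x:\varphi(x)<\varphi(p)\}.\tag{3}$$
In the next two steps, balls and distances refer to the maximum norm.

*Step 3: the case $\varphi(v)=0$.* Choose $y_1,\dots,y_N$ of norm less than $\varepsilon/2$ with $\varphi(y_1)<\dots<\varphi(y_N)$. Choose $0<\kappa<\varepsilon/(2N)$ so small that, for $i<t$, the closed balls of radius $N\kappa$ about $y_i$ and $y_i+v$ lie in $\Omega_{y_t}$.

By (3), there is $h_t\in G$ with $h_t(y_t)=y_t+v$ that moves each point of these balls by at most $\kappa$. The point $h_t^{s_t}(y_t)=y_t+s_tv$ is then moved by less than $N\kappa$ by any product of the later maps. Thus (2) holds, a contradiction.

*Step 4: the case $\varphi(v)>0$.* Put $p_t=t\eta v$, where $0<\eta<\varepsilon/(2N)$. By (3), $p_t\sim_{\Omega_{p_t}}v$. Choose $0<\kappa<\varepsilon/(2N)$ so small that, for $i<t$, the closed ball of radius $(N+1)\kappa$ about $p_i$ lies in $\Omega_{p_t}$. Let $C_t$ be the union of the closed balls of radius $N\kappa$ about $p_1,\dots,p_{t-1}$.

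We claim that for every $r>0$ there are $h_t\in G$ and $y_t$ with
$$h_t(v)=v,\qquad\|y_t-p_t\|<\kappa,\qquad\|h_t(y_t)-v\|<r,\qquad\|h_t(x)-x\|\le\kappa\ \text{ on }C_t .$$
To see this, make three choices in order.

1. Choose $\alpha\in G$ with $\alpha(p_t)=v$ that moves each point of the larger balls by at most $\kappa/2$.
2. By continuity of $\alpha$, choose $y_t\in\Omega_{p_t}$ with $\|y_t-p_t\|<\kappa$ and $\|\alpha(y_t)-v\|<r$.
3. By symmetry of the relation, choose $\beta\in G$ with $\beta(v)=p_t$ that moves each point of $C_t$ by at most $\kappa/2$, and moves $y_t$ so little that $\|\alpha\beta(y_t)-v\|<r$.

Then $h_t=\alpha\beta$ proves the claim.

Choose $h_N,\dots,h_1$ in this order. All products $h_N^{s_N}\cdots h_{t+1}^{s_{t+1}}$ fix $v$. At stage $t$ we can therefore take $r$ so small that these products map the open $r$-ball about $v$ into the open $\varepsilon$-ball about $v$. This gives (2) when $s_t=1$. When $s_t=0$, the point $y_t$ stays within $N\kappa$ of $p_t$ under the later maps, so its norm stays below $\varepsilon$. Again (2) holds, a contradiction. ∎

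**Lemma 5.** *A subset of $G$ that is uniformly bounded on $\bar B(3R)$ is equicontinuous on $\bar B(R)$.*

*Proof.* Let $\mathcal G\subseteq G$ consist of the maps $x\mapsto h(x+a)$, with $h$ in the subset and $|a|\le2R$. It is uniformly bounded on $\bar B(R)$.

Suppose that the two iterated limits of $g_j(x_i)$ exist and differ, for some $g_j\in\mathcal G$ and $x_i\in\bar B(R)$. After composing all $g_j$ with one element of $\mathcal S$, we have
$$\lim_i\lim_jg_j(x_i)=0,\qquad\lim_j\lim_ig_j(x_i)=u,\qquad\|u\|=1 .$$
Choose sufficiently large indices in the order $j_1,i_1,j_2,i_2,\dots$. Then $g_{j_a}(x_{i_b})$ is within $\varepsilon$ of $u$ for $a\le b$, and within $\varepsilon$ of $0$ for $a>b$. Binary search for $a\in\{1,\dots,2^N\}$ now gives an $(N,\varepsilon)$-tree. Its leaves carry the maps $g_{j_a}$, and the node that asks whether $a\le b$ carries the point $x_{i_b}$. This is a contradiction.

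So the iterated limits agree. By boundedness and passage to subsequences, the same is true of each coordinate separately. Grothendieck's theorem shows that the coordinate functions of $\mathcal G$ on $\bar B(R)$ have weakly compact closure $C'$.

Apply Namioka's theorem to the evaluation map on $\bar B(R)\times C'$. Since $C'$ is compact, $\mathcal G$ is equicontinuous at some interior point $x_0$. Taking $a=x-x_0$ transfers this to every $x\in\bar B(R)$, with the same modulus of continuity. ∎

**Lemma 6.** *The group $G$ is a Lie group acting smoothly on $\mathbb R^d$.*

*Proof.* Let $\mathcal U$ be the set of $h\in G$ such that both $h$ and $h^{-1}$ move each point of $\bar B(6)$ by Euclidean distance at most one. It is a closed neighborhood of the identity. We show that it is compact.

Let $h_i\in\mathcal U$. By Lemma 5, the maps $h_i$ and $h_i^{-1}$ are equicontinuous on $\bar B(2)$. Pass to a subsequence along which $h_i$ converges uniformly on $\bar B(1)$. For $x\in\bar B(1)$, both $h_i(x)$ and $h_j(x)$ lie in $\bar B(2)$. Therefore
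$$h_j^{-1}h_i(x)-x=h_j^{-1}(h_i(x))-h_j^{-1}(h_j(x))\to0$$
uniformly on $\bar B(1)$ as $i,j\to\infty$.

By Lemma 4, this convergence is locally uniform on $\mathbb R^d$. So for every $R$ there is $j$ with $h_i(\bar B(R))\subseteq h_j(\bar B(R+1))$ for all $i\ge j$. The sequence is thus locally bounded. By Lemma 5 and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. Repeat the argument for the inverses along this subsequence. The two limits are mutually inverse, so the limit is a homeomorphism and lies in $\mathcal U$.

Hence $G$ is locally compact and second countable. It acts transitively, so $\mathbb R^d$ is homeomorphic to $G/G_0$, where $G_0$ is the stabilizer of the origin. By the theorem of Hofmann and Kramer, $G$ is a Lie group, and it acts smoothly on the manifold $G/G_0$. The orbit map $\mathbb R^d\to G/G_0$ of the translation subgroup is a smooth bijection of constant rank, and hence a diffeomorphism. The action is therefore smooth in the usual coordinates. ∎

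**Lemma 7.** *Every element of $G$ is affine.*

*Proof.* Let $\mathfrak g$ be the Lie algebra of $G$, viewed as a finite-dimensional algebra of complete smooth vector fields. It contains the constant fields and the field $x\mapsto x$. Taking brackets with these shows that $\mathfrak g$ is preserved by each partial derivative $\partial_j$ and by the operator
$$(\mathcal D\xi)(x)=D\xi(x)\,x-\xi(x).$$
Since $\mathcal D\partial_j=\partial_j(\mathcal D-1)$, the operator $\partial_j$ lowers generalized eigenvalues of $\mathcal D$ by one. It is therefore nilpotent on $\mathfrak g$, and all fields in $\mathfrak g$ are polynomial. Invariance under $\mathcal D$ shows that their homogeneous components also lie in $\mathfrak g$.

Suppose that some field has degree at least two. By differentiation, $\mathfrak g$ contains a nonzero field $Q(x)=\beta(x,x)$ with $\beta$ symmetric and bilinear. It then contains every linear field $\beta(u,\cdot)$. The flows of these linear fields lie in $H$. By Lemma 3, each $\beta(u,\cdot)$ preserves every block $V_i$ and acts on it as a scalar plus a skew-symmetric map.

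Symmetry gives $\beta(V_i,V_j)\subseteq V_i\cap V_j$, so $\beta$ is nonzero on some $V_i\times V_i$. For the inner product of this block there is $b\in V_i$ with
$$\langle\beta(u,x),y\rangle+\langle\beta(u,y),x\rangle=2\langle b,u\rangle\langle x,y\rangle\qquad(u,x,y\in V_i).$$
Add this identity with $u$ and $x$ exchanged, and subtract it with $u$ and $y$ exchanged. The result is
$$\beta(u,x)=\langle b,u\rangle x+\langle b,x\rangle u-\langle u,x\rangle b .$$
Thus $b\ne0$ and $Q(b)=\langle b,b\rangle b$. The integral curve $t\mapsto b/(1-\langle b,b\rangle t)$ of $Q$ escapes in finite time, which contradicts completeness.

All fields in $\mathfrak g$ are therefore affine, and the constant fields form an ideal $\mathfrak t$. For $g\in G$, the push-forward $g_*\mathfrak t$ is also an ideal, and its nonzero elements vanish nowhere. If $\xi(x)=Ax+c$ belongs to it, then so does $(\xi+\mathcal D\xi)(x)=Ax$. This field vanishes at the origin, so $A=0$. Hence $g$ sends constant fields to constant fields, which means that $Dg$ is constant. ∎

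Since $G$ contains the translations, the linear part of each of its elements lies in $H$. Lemmas 3 and 7 show that $G$ is block-wise. Together with Lemma 1, this proves Theorem 1(ii).

### A.4 The upper bound

We need exponential weights in a form that does not depend on the unit of the outcomes.

Let $I_1\subseteq I_2\subseteq\cdots$ be compact intervals, where $I_t$ is known before round $t$ and the outcome satisfies $y_t\in I_{t+1}$. Experts $\theta$, with prior $\nu$, predict $u_t(\theta)$. Let $\bar u_t$ and $\bar y_t$ be the projections onto $I_t$, and put
$$S_t(\theta)=\sum_{i\le t}(\bar u_i(\theta)-\bar y_i)^2,\qquad\eta_t=\frac1{2|I_t|^2}.$$
The prediction $\hat y_t$ is the mean of $\bar u_t$ under weights proportional to $e^{-\eta_tS_{t-1}}\,d\nu$. If $I_t$ is a single point, $\hat y_t$ is that point.

**Lemma 8.** *Suppose all the intervals have length at most $2$. Then, over any finite number of rounds and for any set $\Theta$ of experts with $\nu(\Theta)>0$,*
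$$\sum_t(\hat y_t-y_t)^2\le\sup_{\theta\in\Theta}\sum_t(u_t(\theta)-y_t)^2+8\log\frac1{\nu(\Theta)}+8 .$$

*Proof.* We have $(\hat y_t-y_t)^2\le(\hat y_t-\bar y_t)^2+4|y_t-\bar y_t|$, and
$$\sum_t|y_t-\bar y_t|\le\sum_t(|I_{t+1}|-|I_t|)\le2.$$
It remains to bound the clipped losses. These vanish in the initial rounds where $|I_t|=0$.

Put $F_t(\eta)=-\eta^{-1}\log\int e^{-\eta S_t}d\nu$, which is nonincreasing in $\eta$. The function $u\mapsto e^{-\eta_t(u-\bar y_t)^2}$ is concave on $I_t$, so
$$(\hat y_t-\bar y_t)^2\le F_t(\eta_t)-F_{t-1}(\eta_t).$$
Since $\eta_t$ is nonincreasing, the sum up to the last round $T$ is at most
$$F_T(\eta_T)\le\sup_\Theta S_T+\eta_T^{-1}\log(1/\nu(\Theta)).$$
Finally, $\eta_T^{-1}\le8$, and projection onto $I_t$ does not increase distances. ∎

Now let $G$ be block-wise. Let $P_i$ be the projection onto $V_i$ along the other blocks, and let $\|\cdot\|_i$ be the norm of $V_i$. Let $K$ be the compact group of linear maps that permute the blocks isometrically. Each $g\in G$ has the form
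$$g(x)=b'+O'\sum_ia_iP_ix,\qquad O'\in K,\quad a_i>0 .\tag{4}$$
Let $D$ be the maximum of $\|P_i(x-x')\|_i$ over all $i$ and all $x,x'\in\mathcal X$.

**Experts.** For inputs $z_1,z_2,\dots$, put $r_{i,t}=\max_{t'\le t}\|P_i(z_{t'}-z_1)\|_i$. An expert is a tuple $\theta=(b,O,(\tau_i,c_i)_{i\le k})$ with
$$b\in\mathcal X,\qquad O\in K,\qquad\tau_i\in\{1,\dots,n+1\},\qquad c_i\in(0,D].$$
Under $\nu$ these components are independent and uniform, with Haar measure on $K$. The expert guesses that block $i$ first varies appreciably at time $\tau_i$, and that its raw radius at that time is $c_i$. It reconstructs the raw input as
$$\hat x_t(\theta)=\operatorname{clip}\Big(b+O\sum_{i:\ \tau_i\le t,\ r_{i,\tau_i}>0}\frac{c_i}{r_{i,\tau_i}}P_i(z_t-z_1)\Big),\tag{5}$$
where clipping is coordinatewise to $\mathcal X$. This uses only $z_1,\dots,z_t$.

In rounds $t=L,\dots,n$, the expert predicts by applying $f$ to its last $L$ reconstructions and the last $L-1$ targets. Let $\Psi_t$ be the prediction of Lemma 8, with all intervals equal to $[0,1]$.

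**Invariance.** Apply a map (4) to the inputs. The translation and the factors $a_i$ cancel in (5). The remaining effect is to replace $O$ by $OO'$ and to permute the pairs $(\tau_i,c_i)$. This change preserves $\nu$, so each $\Psi_t$ is $G$-invariant.

**Good experts.** Take $z_t=X_t\in\mathcal X$ and $\varepsilon=1/(2\Lambda n)$. Let $\Theta$ be the set of experts satisfying the following conditions:

- $\|b-X_1\|\le\varepsilon$ and $\|O-I\|\le\varepsilon$;
- $\tau_i$ is the first $t\le n$ with $r_{i,t}>\varepsilon$, or $n+1$ if there is none;
- $|c_i-r_{i,\tau_i}|\le\varepsilon^2$ whenever $\tau_i\le n$.

A covering of $K$ shows that the condition on $O$ has Haar measure at least a constant times $\varepsilon^{d^2}$. Hence $\log(1/\nu(\Theta))\le C_G\log(\Lambda n)$.

Let $\theta\in\Theta$. Before time $\tau_i$, the omitted term $P_i(X_t-X_1)$ has $\|\cdot\|_i$-norm at most $\varepsilon$. From time $\tau_i$ on, we have $|c_i/r_{i,\tau_i}-1|\le\varepsilon$, so this term is reproduced up to $D\varepsilon$. Consequently $\|\hat x_t-X_t\|\le C_G\varepsilon$ for all $t\le n$. The total loss of $\theta$ thus exceeds that of $f$ by at most $2n\Lambda C_G\varepsilon=C_G$.

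Write $f_t$ for the prediction of $f$ at time $t$. Enlarging $C_G$, Lemma 8 gives, for every trajectory,
$$\sum_{t=L}^n(\Psi_t-Y_t)^2\le\sum_{t=L}^n(f_t-Y_t)^2+C_G\log(\Lambda n).\tag{6}$$

**Averaging over suffixes.** Let $\Phi$ be the average, over $t=L,\dots,n$, of $\Psi_t$ run on the last $t$ steps of the context. It is $G$-invariant. By convexity and stationarity,
$$R_{\mathbb P}(\Phi)\le\frac1{n-L+1}\sum_{t=L}^n\mathbb E(\Psi_t-Y_t)^2 .\tag{7}$$
Combining (6) and (7) proves the upper bound in (i).

### A.5 The matching lower bound

Let $\ell=\lfloor\log_4n\rfloor\ge1$, $p=2^{-\ell}$ and $\rho\in(0,1)$. Draw $J\in\{1,2,\dots\}$ from the geometric distribution with parameter $p$. A block consists of stage $0$, of length $n$, followed by stages $1,\dots,J$, each of length $\ell$. During stage $j$ we set $X_t=\rho^{J-j}e_1$, where $e_1$ is the first coordinate vector. The targets are independent fair bits before stage $J$, and they equal $1$ during stage $J$.

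The mean block length is $n+\ell2^\ell\le2n$. Take the stationary version of a concatenation of independent blocks. Its expected loss per step is the expected loss per block divided by the mean block length.

Let $q_t=1$ in the final stage of a block and $q_t=1/2$ otherwise. This is the mean of $Y_t$ given all inputs and all earlier targets. The raw model $f=(1+\|X_t\|)/2$ is within $\rho/2$ of $q_t$. Hence
$$R_{\mathbb P}(\Phi)-R_{\mathbb P}(f)\ge\mathbb E(\Phi-q_t)^2-\rho^2/4 .$$

From stage $1$ on, the context lies inside the block. An invariant $\Phi$ ignores the common factor $\rho^J$. Its output therefore depends only on the position in the block and on the earlier targets.

Fix $j\ge1$ and $0\le i<\ell$. Condition on $J\ge j$ and on the targets of the earlier stages. Then $J=j$ has conditional probability $p$. Let $\psi$ be the output at step $i+1$ of stage $j$ when the first $i$ targets of that stage all equal $1$. The conditional expectation of $(\Phi-q_t)^2$ at this step is at least
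$$p(\psi-1)^2+(1-p)2^{-i}\big(\psi-\tfrac12\big)^2\ \ge\ p\Big[(\psi-1)^2+\big(\psi-\tfrac12\big)^2\Big]\ \ge\ \frac p8 .$$
Summing over $i$ and $j$ gives at least $\sum_j\mathbb P(J\ge j)\,\ell p/8=\ell/8$ per block. The excess risk is thus at least $\ell/(16n)-\rho^2/4$. Letting $\rho\to0$ completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

Let $G$ consist of the maps $x\mapsto(a_jx_j+b_j)_j$, where $a_j>0$ is constant on each group of channels. A group scaling sends each window to a point of its own $G$-orbit. For an invariant $\Phi$ we therefore have $\Phi\circ\mathcal N=\Phi$. For an equivariant $\Phi$, the de-normalized forecast equals $\Phi$ applied to the raw window. It suffices to construct such models.

Use the experts of Section A.4. Let the $V_i$ be the coordinate subspaces of the groups, each with the maximum norm, and take $K=\{I\}$. Then (4) holds, $D=2$ and $k\le d$. With $\varepsilon=1/(2\Lambda n)$, the good experts satisfy $\|\hat x_t-X_t\|\le3\varepsilon$. Moreover,
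$$\nu(\Theta)\ge\Big(\frac\varepsilon2\Big)^d\Big(\frac{\varepsilon^2}{2(n+1)}\Big)^k,\qquad\text{so}\qquad\log\frac1{\nu(\Theta)}\le4d\log(4\Lambda n).$$

**Part (a).** The total loss of a good expert exceeds that of $f$ by at most $6n\Lambda\varepsilon=3$. By Lemma 8, the regret in (6) is at most $32d\log(4\Lambda n)+11$. Since $n\ge4$, this is at most $50d\log(4\Lambda n)$. Inequality (7) gives the claim.

**Part (b).** Fix a channel $j$ in group $i$. In round $t$, an expert forecasts $z_{t+1,j}$ by
$$u_t(\theta)=z_{1,j}+\frac{r_{i,\tau_i}}{c_i}\Big(f_j(\hat x_{t-L+1},\dots,\hat x_t)-b_j\Big)\qquad\text{if }\tau_i\le t,$$
and by $u_t(\theta)=z_{1,j}$ otherwise. Aggregate these forecasts by Lemma 8, where $I_t$ is the smallest interval containing $z_{1,j},\dots,z_{t,j}$.

Under an element of $G$, the reconstructions are unchanged, while $u_t$ and $I_t$ transform as channel $j$ does. The products $\eta_tS_{t-1}$ are therefore unchanged, and the aggregated forecast is equivariant.

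Now take $z=X$ and a good expert. In rounds $t\ge\tau_i$ we have $|r_{i,\tau_i}/c_i-1|\le2\varepsilon$, and so
$$|u_t-f_j(X_{t-L+1},\dots,X_t)|\le\varepsilon+3\Lambda\varepsilon+4\varepsilon\le4/n\le1 .$$
The error of $f_j$ is at most $2$. Each such round therefore adds at most $20/n$ to the loss of $f_j$, for a total of at most $20$.

In rounds with $t+1<\tau_i$, the expert's loss is at most $\varepsilon^2$. In the one possible round with $t+1=\tau_i$, it is at most $4$. These rounds contribute at most $5$ in total.

Lemma 8 now bounds the regret by $32d\log(4\Lambda n)+33$, which is at most $50d\log(4\Lambda n)$. Averaging over suffixes preserves equivariance, and the argument of (7) gives (b). ∎
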